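# The Price of Bounded Arm Memory in Infinite Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile-regret minimisation in infinite bandit instances when at most $M$ arms can be stored at a time. With stationary rewards, two stored arms suffice for regret $\tilde O(\sqrt T)$. We show that if the rewards may change even once, no constant $M$ suffices, and we determine the price. Against an oblivious adversary, the optimal exponent of the horizon $T$ is
$$\tfrac12+\Theta(4^{-M}).$$
The lower bound uses Bernoulli arms with a single change point, and it allows the algorithm to remember every reward it has seen. The upper bound holds for arbitrary reward sequences under bandit feedback, and its arm memory does not depend on the target quantile. The two bounds agree up to six additional stored arms. Hence regret $T^{1/2+\varepsilon}$ takes $\frac12\log_2(1/\varepsilon)\pm O(1)$ arms.

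## 1 Introduction

In this paper, we ask how much regret a bandit algorithm must pay for being able to store only a few arms. Roy Chaudhuri and Kalyanakrishnan (2019) formulated this problem for infinite instances, with no assumption on the pool of arms. They obtained quantile regret of order about $T^{0.81}$ for stationary rewards, and they left lower bounds under the memory constraint open.

For stationary rewards the constraint turns out to be harmless. We therefore let the rewards depend on time. This costs an unconstrained algorithm essentially nothing, but we find that it costs a memory-bounded algorithm a power of $T$.

**Background and Problem Setup.** An instance is a sampling distribution $P$ over arms. An arm $a$ specifies, for each round $t$, a reward distribution on $[0,1]$ with mean $\mu_a(t)$. Rewards are independent given the arms. The instance is fixed before play and is otherwise arbitrary, so deterministic adversarial reward sequences are included. It is *stationary* if the distributions do not depend on $t$. In round $t$ the algorithm pulls one arm $a_t$ and sees only that reward. We write $[k]=\{1,\dots,k\}$.

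**Quantile Regret.** Let $\mu_a=\frac1T\sum_{t\le T}\mu_a(t)$. For $\rho\in(0,1)$, define
$$\mu_\rho=\inf\{x:\Pr\nolimits_{a\sim P}\{\mu_a\le x\}\ge1-\rho\},\qquad \mathcal R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{a_t}(t)].$$
On stationary instances this is the definition of Roy Chaudhuri and Kalyanakrishnan (2018). Without a memory constraint, one can draw $\lceil\rho^{-1}\ln T\rceil$ arms and run the minimax adversarial policy of Audibert and Bubeck (2009) on them. This gives $\mathcal R_T(\rho)=O(\sqrt{T\ln T/\rho})$ on every instance.

**Arm Memory.** An algorithm with *arm memory size* $M$ stores at most $M$ arms and can pull only a stored arm. Between pulls it may discard arms and load fresh ones, drawn independently from $P$. It learns about an arm only by pulling it, and it cannot recall a discarded arm. Our lower bound permits unlimited memory for everything else. Our algorithm needs only $O(M)$ counters.

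**Problem Definition.** Let $\alpha_M$ be the infimum of all $\alpha$ such that, for every $\rho\in(0,1)$, some algorithm with arm memory size $M$ has $\mathcal R_T(\rho)=O(T^\alpha)$ uniformly over instances. The hidden constant may depend on $M$ and $\rho$.

**Contributions.** Our main result is
$$\frac{3}{2(4^{M+1}-1)}\ \le\ \alpha_M-\frac12\ \le\ \frac{4}{4^{M-4}-2}.\tag{1}$$

1. In Section 4 we prove the left inequality for every $M\ge1$. The same theorem shows that regret $\sqrt T\,\mathrm{polylog}(T)$ requires $(\frac12-o(1))\log_2\log T$ arms.
2. In Section 5 we prove the right inequality for every $M\ge6$, using an algorithm called ANCHOR-M. Its exponent is below $0.786$ for $M=6$ and below $0.516$ for $M=8$. With $M+6$ arms it beats the lower bound for $M$ arms.

For comparison, Appendix C gives the short argument that the exponent is exactly $1/2$ on stationary instances for every $M\ge2$.

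## 2 Related Work

Non-recalling strategies for infinitely many Bernoulli arms go back to Herschkorn et al. (1996) and Berry et al. (1997). With stationary rewards and a known fraction of optimal arms, sub-sampling gives square-root regret (Zhu and Nowak, 2020; Ji et al., 2027). Suk and Kim (2025) study non-stationary infinite instances under a regularity assumption on $P$, without an arm-memory constraint. Quantile benchmarks for adversarial sequences appear in Chaudhuri et al. (2009).

For finitely many labelled arms, small memory is known to be cheap. Liau et al. (2018) obtain near-optimal stochastic regret with $O(1)$ words. Against an oblivious adversary, Peng and Rubinstein (2023) obtain $\tilde O(\sqrt{KT})$ regret for $K$ experts in polylogarithmic space, matching a lower bound of Srinivas et al. (2022). For bandit feedback in polylogarithmic space, Braverman et al. (2026) and Brukhim et al. (2026) reach the exponent $2/3$, and Xing et al. (2026) report the exponent $1/2$.

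The closest lower bounds concern stochastic arms arriving in a stream (Maiti et al., 2021; Agarwal et al., 2022). There the loss comes from a limited number of passes, which makes a good arm irreplaceable. In our lower bound a third of all arms are optimal, and fresh arms are always available. We know of no earlier result in which each additional stored arm changes the achievable exponent in this way.

Our proofs borrow several ideas.

- Hiding a change where the algorithm is not looking is standard in non-stationary lower bounds (Garivier and Moulines, 2008).
- Our trials are sequential tests in the style of Wald (1945). Lemma B.1(a) is a discrete form of the identity between level crossings and truncated variation (Łochowski, 2017).
- Our selector uses the random-scale argument of Drucker (2013). See also Qiao and Valiant (2019), and Brukhim et al. (2026), who apply it to bandits and also use randomly placed exploration rounds.
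- Improving on a baseline at almost no loss is the theme of Kapralov and Panigrahy (2011). Geometric random thresholds, and epochs that end once a gain over a sampled baseline has been harvested, appear with full information in Asi et al. (2026).

## 3 Key Intuitions

**Where the number 4 comes from.** Suppose an algorithm guarantees regret $R$. If some arms go up by $\Delta$ and equally many go down, the population mean does not move. To notice the change reliably, the algorithm should keep an arm for about $\Delta^{-2}$ rounds, which ties up a memory slot.

Now suppose that $k$ slots are tied up throughout a particular interval of length $\tau$, with probability about $\tau/T$. An unnoticed change of size $\Delta$ at the start of this interval costs $(\tau/T)\,\tau\Delta$. So, inside the interval, the algorithm must test for $\Delta\approx RT/\tau^2$. This ties up one more slot for $\tau'\approx\Delta^{-2}$ rounds, where
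$$T/\tau'\approx(T/\tau)^4\,(R^2/T).$$
Only $M$ such nestings are possible, which forces $R^2/T\ge T^{\Omega(4^{-M})}$.

**Matching the bound.** Our algorithm keeps one *anchor* arm, and uses the same hierarchy of tests to notice when fresh arms outperform it. It then draws a new anchor. Two facts hold, for a unit $U$ slightly larger than $\sqrt T$.

First, during the tenure of one anchor, a good arm gains only $O(U/\rho)$ on it in expectation. Second, each replacement makes a surplus of $\Omega(\rho U)$ available *relative to a good arm*. The ratio of these quantities does not depend on $T$. It is therefore enough to track the good arms to a small constant relative accuracy, and three further slots can do this.

## 4 Lower Bound for Instances with a Single Change

For $s\in[T]$ and $\Delta\in(0,1/4]$, define the instance $\mathcal I(s,\Delta)$ as follows. Each arm has a sign $\sigma_a$, uniform on $\{-1,0,1\}$. Its rewards are Bernoulli with mean $1/2$ before round $s$, and with mean $1/2+\sigma_a\Delta$ from round $s$ onwards. For $\rho<1/3$,
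$$\mathcal R_T(\rho)=\Delta\sum_{t\ge s}\mathbb E[1-\sigma_{a_t}].\tag{2}$$

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $M\ge1$, $T\ge2$, $\rho<1/3$ and $R\ge\sqrt T$. If an algorithm with arm memory size $M$ has $\mathcal R_T(\rho)\le R$ on every instance $\mathcal I(s,\Delta)$, then*
$$R\ \ge\ (c\ln T)^{-M}\;T^{\frac12+\frac{3}{2(4^{M+1}-1)}}.$$

Every term of (2) is non-negative. So, at the cost of a factor of 2, we may assume that $T$ is a power of two. In this section and Appendix A, put
$$\lambda=\lceil20\ln T\rceil,\qquad \kappa=300(12\lambda)^MR/\sqrt T.$$
Let $\Pr_0$ be the law of the run when all rewards are fair coins.

For an interval $I$ of rounds, call an arm *old* if it is stored at the first pull of $I$, and *new* if it is loaded later. Let $N_a$ be the number of pulls of $a$ in $I$, and put $Q(I)=\sum_{a\text{ new}}N_a^2$. The first lemma says that this sum must usually be large.

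**Lemma 4.2.** *If $0<\Delta\le1/4$ and $\Delta^2|I|\ge1$, then*
$$\Pr\nolimits_0\Big\{Q(I)\le\frac1{36\lambda^2\Delta^4}\Big\}\le\frac{15\cdot3^MR}{\Delta|I|}+3T^{-8}.$$

Let $A_k(I)$ be the event that at least $k$ arms are each stored at every pull of $I$. Call $(I,p)$ a *$k$-witness* if $I$ is a dyadic interval and
$$\Pr\nolimits_0(A_k(I))\ge p\ge(2\lambda)^{-k}|I|/T.$$
Its *weight* is $p|I|/T$.

**Lemma 4.3.** *If there is a $k$-witness of weight $y\ge\kappa/\sqrt T$, then $k<M$, and there is a $(k+1)$-witness of weight at least $(y/\kappa)^4$.*

Both lemmas are proved in Appendix A.

**Proof of Theorem 4.1.** The pair $([T],1)$ is a $0$-witness of weight 1. Apply Lemma 4.3 repeatedly. After $k$ applications the weight is at least $\kappa^{-4(4^k-1)/3}$. For some $k\le M$ the weight must be below $\kappa/\sqrt T$. Since $\kappa\ge1$, we get $\kappa^{(4^{M+1}-1)/3}>\sqrt T$. Substituting for $\kappa$ proves the theorem. ∎

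## 5 Algorithm for Arbitrary Instances

### 5.1 Algorithm

We round each observed reward randomly to $\{0,1\}$, preserving its mean. In the analysis, we regard all the rounded rewards of an arm as drawn together with the arm. An arm is then a fixed binary sequence, which we extend by zeros after round $T$.

**Parameters.** Let $d=M-5\ge1$, and set
$$b=\lceil T^{1/(4^{d+1}-2)}\rceil,\qquad n=b^{4^{d+1}-2},\qquad\lambda=\lceil\ln^2n\rceil.$$
Thus $T\le n=O(T)$ for fixed $M$. Put $\tau_0=n$ and, for $j\ge1$,
$$\tau_j=n\,b^{4-4^j},\qquad s_j=\sqrt n\,b^{4^{j-1}+3},\qquad H_j=\lambda\sqrt{\tau_j}.$$
In particular $\tau_1=n$. Direct substitution gives, for $j\in[d]$,
$$\frac{\tau_{j-1}}{\sqrt{\tau_j}}\le\frac{s_j}b,\qquad \frac{\sqrt{\tau_j}}{s_j}\,s_{j+1}=\frac{s_j}b,\qquad\tau_d=s_{d+1}.\tag{3}$$
Let $H=H_1$ and $U=\lambda s_1/(64d)$. Let $K_1=0$, and $K_j=\lambda$ for $j\ge2$. The remaining constants depend only on $M$ and $\rho$:
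$$C_0=600d,\qquad w=\Big\lceil\frac{2(d+4)(C_0+1)+4}{\rho^2}\Big\rceil,\qquad L=\frac{128C_0w}\rho,\qquad\varepsilon=\frac1{wL},$$
$$k_0=\lceil3/(\rho\varepsilon)\rceil,\qquad m=\lceil3k_0/\varepsilon\rceil,\qquad\ell_0=\lceil36m/\varepsilon^2\rceil,\qquad D=m^{\ell_0}.$$

**Steps and Lanes.** The algorithm runs for $n$ *steps* of $d+4+w$ rounds each, and the rounds after $T$ are simulated. It has $d+4+w$ *lanes*. In each step every lane names an arm, and then a uniformly random cyclic shift assigns the rounds of the step to the lanes.

Let $r_t(a)$ be the average reward of $a$ in step $t$. Let $r_t^i(a)\in\{0,1\}$ be its reward in the round assigned to lane $i$. Over the shift, $r^i_t(a)$ has mean $r_t(a)$.

**Reigns.** The steps are divided into *reigns*. Each reign begins by loading a fresh anchor $c$, which lane 0 always pulls. A *$\tau$-block* is one of the consecutive intervals of $\tau$ steps counted from the start of the reign. Any lane with nothing else to do pulls $c$.

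**Trials.** In a *trial* of arm $a$ with *cap* $h$, lane $i$ pulls $a$ in every step. It tracks its *lead*, the sum of $r^i_t(a)-r^0_t(c)$ since the trial began. The trial fails once an updated lead is at most 0, and succeeds once the lead equals $h$. We use trials in two procedures.

- SAMPLE$(\beta,h,\tau)$. In each step a signal arrives with probability $\beta$. If a signal arrives and no trial is running, load a fresh arm and start a trial with cap $h$. Abandon any running trial at the end of each $\tau$-block.
- FOLLOW$(a)$. In each step a signal arrives with probability $n^{-1/2}$. If a signal arrives and no trial is running, start an uncapped trial of $a$. The *final lead* is the lead of the trial running at the end of the reign, or 0 if there is none.

**Algorithm 1: ANCHOR-M.** In each reign, the lanes other than lane 0 act as follows.

1. **Scouts** ($d$ lanes). Scout $j$ runs SAMPLE$(1/s_j,\,3H_j+1,\,\tau_j)$. Its *level* is its number of successes in the current $\tau_{j-1}$-block, divided by $\lambda$ and rounded down. When this level reaches $K_j+1$, the scout raises an *alarm* and the reign ends. Let $\chi=1$ if the reign ends with an alarm, and $\chi=0$ if it is cut off at step $n$ without one.
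2. **Harvester** (one lane). Choose $j\in[d]$ uniformly. In each $\tau_{j-1}$-block, draw $\nu\in\{0,\dots,K_j\}$ with $\Pr\{\nu\le k\}=2^{k-K_j}$. Once scout $j$ has reached level $\nu$, run SAMPLE$(1/(2h),h,\tau_j)$ with $h=H_j+1$ for the rest of the block.
3. **Adopter** (one lane). Run SAMPLE$(1/(4C_0U),\,5H+1,\,n)$ until the first success. Keep the successful arm and run FOLLOW on it for the rest of the reign. Let $W$ be the final lead of this FOLLOW, or 0 if there was no success.
4. **Selector** (one lane). Run FOLLOW on one arm throughout the reign. If $z$ is the final lead, the *payoff* is $\min\{1,\max\{U\chi,z\}/(LU)\}$. The arm is chosen as follows.
   - At the start of the algorithm, draw $\ell\in[\ell_0]$ uniformly.
   - Group the reigns into batches of $m^\ell$, and split each batch into $m$ equal parts.
   - Use a fresh arm for each of the first $k_0$ parts. For the remaining parts, use the one among them that earned the largest total payoff.
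5. **Leaders** ($w$ lanes). Define the *score* of lane $i$ as the sum of $r^i_t(a)-r^0_t(c)$ over the steps of its trials in this reign, where $a$ is the arm on trial. Run Hedge (Freund and Schapire, 1997) with learning rate $n^{-1/2}$ on the scores of the harvester and the selector. In each step, pull the arm of the lane that Hedge draws.

The anchor, the harvester and the adopter store one arm each. The scouts store $d$ arms and the selector stores two. The total is $d+5=M$.

### 5.2 Quantile-Regret Analysis

**Theorem 5.1.** *For every $M\ge6$ and $\rho\in(0,1)$ there is a constant $C(M,\rho)$ such that, on every instance and for every $T\ge2$, ANCHOR-M has*
$$\mathcal R_T(\rho)\le C(M,\rho)\,T^{\frac12+\frac4{4^{M-4}-2}}\ln^2T.$$

We prove slightly more. Let $G$ be any set of arms with $P(G)\ge\rho$, and let $a^*\sim P(\cdot\mid G)$ be independent of the run. We bound the expected regret against $a^*$. The set $G=\{a:\mu_a\ge\mu_\rho\}$ has probability at least $\rho$, and gives the theorem.

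Fix $M$ and $\rho$. We may assume that $n$ is large. All $o(\cdot)$ terms are uniform over instances and histories, and *negligible* means $n^{-\omega(1)}$. Note that $\sqrt n\le H=o(U)$. Let $\mathcal F$ be generated by all the anchors, all the shifts and the scouts' randomness. It determines the reigns, and it is independent of the arms and coins drawn by the other lanes.

For a reign with anchor $c$ and an interval $J$ of steps, put
$$X(a,J)=\sum_{t\in J}\big(r_t(a)-r_t(c)\big),\qquad S(a,J)=\max_{J'\text{ suffix of }J}X(a,J'),$$
$$V_\theta(a,J)=\max_{\text{disjoint intervals }J_1,J_2,\dots\subseteq J}\ \sum_k\big(X(a,J_k)-\theta\big).$$
The empty suffix and the empty family are allowed. Write $I$ for the reign itself, and let $\gamma=\mathbb E_{a\sim P}V_{4H}(a,I)$. Then
$$\mathbb E_{a\sim P}S(a,I)\le\gamma+4H.\tag{4}$$

The next four lemmas concern a single reign, conditionally on the history before it. The first says that the reign ends before the population has gained much on the anchor.

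**Lemma 5.2.** $\mathbb E[\gamma\mathbf 1\{\gamma>C_0U\}]=o(U)$.

The next two say that an alarm comes with a gain over the anchor, and that this gain creates a surplus over $a^*$.

**Lemma 5.3.** *Outside an event of negligible probability, the harvester's expected score given $\mathcal F$ is at least $U\chi-o(U)$.*

**Lemma 5.4.** $\mathbb E\big[\max\{U\chi,S(a^*,I)\}-X(a^*,I)\big]\ge\frac U2\big(\rho-\Pr\{\chi=0\}\big)$.

The selector ignores gains above $LU$. The adopter makes up for them.

**Lemma 5.5.** $\mathbb E\big[S(a^*,I)\mathbf 1\{S(a^*,I)>LU\}\big]\le\mathbb E[W]/w+o(U)$.

The last lemma concerns the whole run. Below, $\sum$ ranges over the reigns, and $\bar N$ is the expected number of reigns.

**Lemma 5.6.** *The selector's final leads $z$ satisfy*
$$\mathbb E\sum\max\{U\chi,z\}\ge\mathbb E\sum\min\big\{LU,\max\{U\chi,S(a^*,I)\}\big\}-\frac Uw(\bar N+D)-o(U)\bar N.$$

The proofs are in Appendix B.

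**Proof of Theorem 5.1.** Let $A=\mathbb E\sum X(a^*,I)$. This is the regret of lane 0. By (4) and Lemma 5.2,
$$A\le(C_0+1)U\bar N/\rho.$$
Each lane names its arm before the shift is drawn. Hence the regret of any non-leader lane equals $A$ minus its expected total score.

A trial contributes at least $-1$ to the score. The scouts, the adopter and the selector each receive $O(\sqrt n)$ signals per reign in expectation. Using Lemma 5.3 for the harvester, the $d+4$ non-leader lanes therefore have total regret at most
$$(d+4)(C_0+1)U\bar N/\rho-\mathbb E\sum W+o(U)\bar N.\tag{5}$$

On at most $n$ steps with increments in $[-1,1]$, the Hedge mixture scores within $2\sqrt n$ of the better of its two lanes. The selector's score is at least $z$ minus its number of signals. Condition on $\mathcal F$ and on the selector's randomness, and apply Jensen's inequality and Lemma 5.3. This shows that each leader lane has regret at most
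$$A-\mathbb E\sum\max\{U\chi,z\}+o(U)\bar N.$$
Since $L\ge1$, we have
$$\min\{LU,\max\{U\chi,S\}\}\ge\max\{U\chi,S\}-S\mathbf 1\{S>LU\}.$$
Also, at most one reign has $\chi=0$. So by Lemmas 5.4–5.6, the $w$ leader lanes have total regret at most
$$-\frac{wU}2(\rho\bar N-1)+\mathbb E\sum W+U(\bar N+D)+o(U)\bar N.\tag{6}$$

Add (5) and (6). The terms in $W$ cancel. By the choice of $w$, the coefficient of $U\bar N$ is at most $-1+o(1)$. The regret is thus at most $(w/2+D)U$ for large $n$. Finally,
$$U=O(\lambda b^4\sqrt n)=O\big(T^{1/2+4/(4^{M-4}-2)}\ln^2T\big).\qquad∎$$

**Unknown $T$ and $\rho$.** Regret against a fixed set $G$ adds up over time intervals. We can therefore run ANCHOR-M on epochs of length $2^i$, treating the unplayed part of the last epoch as zeros. In epoch $i$ we use a quantile $\rho_i$ that tends to 0 slowly enough that $C(M,\rho_i)=O(i)$. This single algorithm satisfies Theorem 5.1 for all $\rho$ and $T$, with a different constant and one more factor of $\ln T$.

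## 6 Conclusion

Once rewards can change, bounded arm memory has a polynomial price in infinite bandits. The excess exponent is $\Theta(4^{-M})$, and a single change point is as hard as an arbitrary oblivious adversary, up to six stored arms.

Three questions remain. We have not found the exact value of $\alpha_M$. Our constant $C(M,\rho)$ is exponential in a power of $1/\rho$, so ANCHOR-M is not practical, and the optimal joint dependence on $T$ and $\rho$ is open. Lastly, Theorem 4.1 counts stored arms that cannot be recalled, and it gives no lower bound in bits for finitely many labelled arms.

## Appendix A: Proofs from Section 4

**Proof of Lemma 4.2.** Let $s$ be the first round of $I$, and consider $\mathcal I(s,\Delta)$. There are at most $M$ old arms, and their signs are independent of everything observed before round $s$. Let $\widetilde\Pr$ be the law of the run when these signs are set to zero. The true law is at least $3^{-M}\widetilde\Pr$ as a measure. Let $m_t$ be the mean of $\sigma_{a_t}$ under $\widetilde\Pr$, given the history before the reward of round $t$. By (2),
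$$R\ge3^{-M}\Delta\,\widetilde{\mathbb E}\sum_{t\in I}(1-m_t).\tag{7}$$

Encode the reward of round $t$ as $\xi_t\in\{-1,1\}$. If $a_t$ is old, then $m_t=0$. If it is new, let $\Sigma_t$ be the sum of its earlier $\xi$-values, and let $L_\pm=\prod(1\pm2\Delta\xi)$ over those values. Then
$$|m_t|=\frac{|L_+-L_-|}{1+L_++L_-}\le\tanh\big(|\Sigma_t|\operatorname{artanh}2\Delta\big)\le3\Delta|\Sigma_t|.\tag{8}$$

Put $Y=\sum_{t\in I}2\Delta m_t\xi_t$ and $V=\sum_{t\in I}4\Delta^2m_t^2$. The likelihood ratio of $\widetilde\Pr$ to $\Pr_0$, for the history up to the end of $I$, is
$$\prod_{t\in I}(1+2\Delta m_t\xi_t)\ge e^{Y-V},$$
because $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

We exclude two events under $\Pr_0$.

- For some new arm and some $i$, the sum of its first $i$ values exceeds $\sqrt{\lambda i}$ in absolute value. By Hoeffding's inequality and a union bound, this has probability at most $2T^2e^{-\lambda/2}$.
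- Both $Y\le-1$ and $V\le1/\lambda$. This has probability at most $e^{-\lambda/2}$, because $\mathbb E_0\exp(-\lambda Y-\lambda^2V/2)\le1$.

Together they have probability at most $3T^{-8}$. Let $E$ be the event in the lemma, with these two removed.

On $E$, inequality (8) gives $V\le36\Delta^4\lambda Q(I)\le1/\lambda$. Hence $Y>-1$, and the likelihood ratio is at least $e^{-2}$. Also $\sum m_t^2\le1/(4\Delta^2)\le|I|/4$, so $\sum(1-m_t)\ge|I|/2$ by Cauchy–Schwarz. Now (7) yields
$$R\ge3^{-M}\Delta|I|\Pr\nolimits_0(E)/(2e^2).$$
The lemma follows since $2e^2<15$. ∎

**Proof of Lemma 4.3.** Let $(I,p)$ be the witness, and set
$$\Delta=\frac{60\cdot3^MR}{p|I|}=\frac{60\cdot3^MR}{yT},\qquad Q_0=\frac1{36\lambda^2\Delta^4}.$$
The assumption on $y$ gives $\Delta\le1/4$, and $R\ge\sqrt T$ gives $\Delta^2|I|\ge1$. Moreover $p\ge y\ge T^{-1/2}$, so $3T^{-8}\le p/4$. By Lemma 4.2, the event $A_k(I)\cap\{Q(I)>Q_0\}$ has probability at least $p/2$. On $A_M(I)$ no new arm can be pulled, so $k<M$.

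Work on this event. A new arm pulled $N_a\ge1$ times is stored throughout a dyadic subinterval $I'$ of $I$ with $|I'|\ge N_a/4$. Since $k$ old arms are also stored, $A_{k+1}(I')$ holds. Each $I'$ arises from at most $M$ arms. Let $n_\ell$ count the dyadic subintervals of length $\ell$ on which $A_{k+1}$ holds. Then
$$Q_0<16M\sum_\ell\ell^2n_\ell.$$

There are at most $\lambda$ possible lengths. So for some fixed $\ell$, with probability at least $p/(2\lambda)$,
$$n_\ell\ge x:=\max\Big\{1,\frac{Q_0}{16M\lambda\ell^2}\Big\}.$$
Averaging over the $|I|/\ell$ subintervals of that length, we find one, $I'$, with
$$\Pr\nolimits_0(A_{k+1}(I'))\ge p':=\frac{p\,x\,\ell}{2\lambda|I|}\ge(2\lambda)^{-k-1}\frac{x\ell}T.$$
As $x\ge1$, the pair $(I',p')$ is a $(k+1)$-witness. Its weight is at least
$$\frac{Q_0}{(2\lambda)^M16M\lambda T^2}=\frac{y^4T^2}{576M\lambda^3(2\lambda)^M(60\cdot3^M)^4R^4}\ge(y/\kappa)^4.\qquad∎$$

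## Appendix B: Proofs from Section 5.2

### B.1 Trials

The quantity $V_\theta(a,J)$ is non-increasing in $\theta$. Adding a step to $J$ increases it by an amount in $[0,1]$. For adjacent intervals, cutting at their common boundary shows that
$$V_\theta(a,J\cup J')\le V_\theta(a,J)+V_\theta(a,J')+\theta.\tag{9}$$
Define $X^i,S^i,V^i_\theta$ like $X,S,V_\theta$, using the increments $r^i_t(a)-r^0_t(c)\in\{-1,0,1\}$.

**Lemma B.1.** *Fix a lane $i$, an arm $a$, the anchor and the shifts. Imagine a trial of $a$ started at every step of an interval $J$.*

*(a) With cap $h$, exactly $V^i_{h-1}(a,J)$ of these trials succeed within $J$.*

*(b) With cap $h$, fewer than $h$ earlier trials are still running at the start of any step.*

*(c) Without a cap, for every $y\in[S^i(a,J)]$, one of the trials lasts to the end of $J$ and finishes with lead $y$.*

*Proof.* Consider the path of partial sums of the increments.

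(a) Suppose the path rises by $x\ge h$ over a subinterval. It then crosses $x-h+1$ integer bands $[k,k+h]$. For each band, take the first visit to $k+h$ in the subinterval, and the last visit to $k$ before it. The trial started just after the latter visit succeeds. So there are at least $V^i_{h-1}(a,J)$ successes.

Conversely, order the successful trials by starting time. Group them into maximal runs in which each trial overlaps the previous one. Of two overlapping successful trials, the later one starts at a strictly higher level and ends later. The runs therefore occupy disjoint intervals, and over a run of $k$ trials the path rises by at least $k+h-1$. So there are at most $V^i_{h-1}(a,J)$ successes.

(b) The running trials have distinct leads in $[h-1]$.

(c) Start just after the last visit to the level that lies $y$ below the final one. ∎

**Regular arms.** The *window* of a reign consists of the $n$ steps from its start, with zero rewards and fresh shifts beyond step $n$. Call an arm *regular* if
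$$|X^i(a,J)-X(a,J)|\le\lambda\sqrt{|J|}$$
for all lanes $i$ and all intervals $J$ in the window. By Hoeffding's inequality, each arm is irregular with negligible probability. By Markov's inequality, outside a negligible event, the irregular arms have $P$-measure at most $1/n$. Except in Lemma 5.4, we condition on an anchor and shifts with this property. All quantities involved are polynomially bounded, so negligible events contribute $o(1)$ per reign.

Let FOLLOW$(a)$ run on an interval $J$, with $a$ regular. A signal at the starting time given by Lemma B.1(c) forces a final lead of at least $y$, because any trial already running has a larger lead. The chance that none of $H$ given steps has a signal is at most $e^{-\lambda}$. So, except with negligible probability,
$$\text{final lead}\ \ge\ S^i(a,J)-H\ \ge\ S(a,J)-2H.\tag{10}$$

**Virtual trials.** To analyse SAMPLE$(\beta,h,\tau)$, attach an independent signal coin and an independent fresh arm to every step. Imagine that every signal starts a *virtual* trial. Call the trial at step $t$ *blocked* if an earlier virtual trial is still running. Every unblocked trial is actually carried out. By Lemma B.1(b),
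$$\Pr\{\text{blocked at step }t\}\le\beta h,\tag{11}$$
independently of the coin and the arm attached to $t$.

For $j\in[d]$, put
$$v_{j,k}(J)=\sum_{\tau_j\text{-blocks }B}\mathbb E_{a\sim P}V_{kH_j}(a,B\cap J).$$
Take $h=kH_j+1$ and $\tau=\tau_j$. The number of virtual trials that start and succeed within $J$ is a sum of independent Bernoulli variables. By Lemma B.1(a) and regularity, its mean $\mu$ satisfies
$$\beta\,(v_{j,k+1}(J)-1)\le\mu\le\beta\,(v_{j,k-1}(J)+1).\tag{12}$$

### B.2 Proof of Lemma 5.2

Let each scout run over the whole window, ignoring alarms. Given the anchor and the shifts, the scouts are independent. Write $v_j=v_{j,4}$ and $\delta_j=(3H_j+1)/s_j=o(1)$. Let $J$ be an interval inside one $\tau_{j-1}$-block. Say that scout $j$ *misses* $J$ if fewer than $\lambda(K_j+1)$ of its trials start and succeed within $J$. We establish three facts.

*(i) If $v_j(J)\ge9\lambda(K_j+1)s_j$, then scout $j$ misses $J$ with probability at most $5\delta_j$.*

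By (12), $\mu\ge8\lambda(K_j+1)$. By a Chernoff bound, there are at least $\mu/2$ virtual successes except with negligible probability. By (11) and Markov's inequality, more than $\mu/4$ of them are blocked with probability at most $4\delta_j$.

*(ii) Suppose that $u\ge s_j$, that $v_j(J)\ge\lambda^3u$, and that $v_j(B\cap J)\le u$ for every $\tau_j$-block $B$. Then scout $j$ misses $J$ with negligible probability.*

Let $Z_B$ be the number of actual successes within $B\cap J$, and let $\mu_B$ be the mean number of virtual ones. The $Z_B$ are independent. By (11) and (12),
$$\mathbb EZ_B\ge\mu_B/2,\qquad\mathbb EZ_B^2\le\mu_B^2+\mu_B\le3u\mu_B/s_j.$$
For independent non-negative variables, Maurer (2003) shows that
$$\Pr\Big\{\sum Z_B\le\sum\mathbb EZ_B-x\Big\}\le\exp\Big(-x^2\big/\big(2\textstyle\sum\mathbb EZ_B^2\big)\Big).$$
Hence $\Pr\{\sum Z_B\le\mu/4\}\le\exp(-\mu s_j/(96u))$. Since $\mu\ge\lambda^3u/(2s_j)$, this probability is negligible, and $\mu/4\ge\lambda(K_j+1)$.

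*(iii) If $j\ge2$, then $v_j(J)\ge v_{j-1}(J)-s_j$.*

Indeed $H_j\le H_{j-1}$, so (9) and (3) give $v_{j-1}(J)\le v_j(J)+4H_j\tau_{j-1}/\tau_j\le v_j(J)+s_j$.

Now put $x_1=9\lambda s_1$, and $x_k=\lambda^{4k}s_k$ for $2\le k\le d+1$. We claim that, up to negligible terms,
$$\Pr\{\gamma>x_k+1\}\le\prod_{j\le k}5\delta_j\quad(k\le d),\qquad\Pr\{\gamma>x_{d+1}+1\}=0.\tag{13}$$

Note that $\gamma=v_1(I)$. Let $J_1$ be the shortest prefix of the window with $v_1(J_1)\ge x_k$. If there is no such prefix, there is nothing to prove. If some scout raises an alarm by the end of $J_1$, then $\gamma\le x_k+1$. So for $k=1$ the claim is (i).

For $k\ge2$, we construct intervals $J_1\supseteq J_2\supseteq\cdots$, with $J_j$ inside a $\tau_{j-1}$-block and
$$v_j(J_j)\ge\tfrac12\lambda^{4(k-j+1)}s_k.$$
Given $J_j$ with $j<k$, let $u=\lambda^{4(k-j)}s_k$. If every $\tau_j$-block $B$ has $v_j(B\cap J_j)\le u$, then (ii) proves the claim. This is always the case when $j=d$, because then $u\ge s_{d+1}=\tau_d$. Otherwise choose a block that violates the bound, and set $J_{j+1}=B\cap J_j$. By (iii), $v_{j+1}(J_{j+1})\ge u/2$, as required.

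If the construction reaches $J_k$, then $k\le d$, and (i) applies to each of $J_1,\dots,J_k$. These intervals do not depend on the scouts' randomness, so independence gives (13).

By (3), $\delta_js_{j+1}\le4\lambda s_j/b$. Also $x_1+1\le C_0U$. Therefore
$$\mathbb E[\gamma\mathbf 1\{\gamma>C_0U\}]\le\sum_{k=1}^d(x_{k+1}+1)\prod_{j\le k}5\delta_j+o(1)\le\sum_{k=1}^d2\lambda^{4k+4}\Big(\frac{20\lambda}b\Big)^ks_1+o(1).$$
This is $o(U)$, since $b$ is a fixed positive power of $n$. ∎

### B.3 Proof of Lemma 5.3

Suppose that $v_{j,2}(J)<\lambda s_j/8$. By (12), scout $j$ has at most $\lambda/7$ virtual successes within $J$ in expectation. So it has $\lambda$ or more with probability at most $(e/7)^\lambda$. By a union bound, outside a negligible event, the following holds for all $j$ and $J$:
$$J\text{ contains }\lambda\text{ successful trials of scout }j\ \Longrightarrow\ v_{j,2}(J)\ge\lambda s_j/8.\tag{14}$$

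Condition on $\mathcal F$ and on the harvester's choice of $j$. Suppose the harvester is active on an interval $J$ inside a $\tau_{j-1}$-block. Each success scores $h=H_j+1$, and each other trial scores at least $-1$. By (11), (12) and (3), its expected score on $J$ is at least
$$h\cdot\frac1{2h}\cdot\frac12\,(v_{j,2}(J)-1)-\frac{|J|}{2h}\ \ge\ \frac{v_{j,2}(J)}4-\frac{s_j}b.$$

Let $k$ be the last level that scout $j$ attains in this block during the reign. If $\nu>k$, the harvester is never active. If $\nu\le k-1$, its active interval contains $\lambda$ successful trials of the scout, and (14) applies. For $k\ge1$ we have $\Pr\{\nu\le k\}\le2\Pr\{\nu\le k-1\}$. So the expected score in the block is at least
$$\Pr\{\nu\le k-1\}\Big(\frac{\lambda s_j}{32}-\frac{2s_j}b\Big)\ge\Pr\{\nu\le k-1\}\,\frac{\lambda s_j}{64}.$$
This is non-negative. If scout $j$ raises the alarm in this block, then $k=K_j+1$, and the bound is at least $\lambda s_1/64=dU$.

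For $k=0$, the expected score in the block is at least $-2^{-K_j}s_j/b$. Summed over the blocks, this loss is at most $s_1/b=o(U)$ when $j=1$, and it is negligible when $j\ge2$. Averaging over $j$ proves the lemma. ∎

### B.4 Proof of Lemma 5.4

Let $Z=\max\{U\chi,S(a^*,I)\}-X(a^*,I)$, which is non-negative. Take two independent copies of the reign from the same starting step, each conditioned on its anchor lying in $G$. Denote them by $(c,I,\chi)$ and $(c',I',\chi')$. Let $Z_1$ be the value of $Z$ in the first copy with $a^*=c'$. Let $Z_2$ be its value in the second copy with $a^*=c$. Each has the law of $Z$ given that the anchor is in $G$.

We claim that $Z_1+Z_2\ge U\chi$. Suppose that $\chi=1$ and $I\subseteq I'$, and put $x=\sum_{t\in I}(r_t(c')-r_t(c))$. Then $Z_1\ge U-x$. Using the suffix $I'\setminus I$ in the second copy gives $Z_2\ge x$. If instead $I'\subsetneq I$, then the second copy ended before step $n$. So $\chi'=1$, and the same argument applies with the copies exchanged.

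Thus $\mathbb E[Z\mid c\in G]\ge\frac U2\Pr\{\chi=1\mid c\in G\}$, and
$$\mathbb EZ\ge\tfrac U2\Pr\{\chi=1,\ c\in G\}\ge\tfrac U2\big(\rho-\Pr\{\chi=0\}\big).\qquad∎$$

### B.5 Proof of Lemma 5.5

Condition on $\mathcal F$. Write $S(a)=S(a,I)$, $\beta=1/(4C_0U)$ and
$$\Phi=\mathbb E_{a\sim P}\big[S(a)\mathbf 1\{S(a)>LU\}\big].$$

First suppose that $\gamma\le C_0U$. The adopter's virtual trial at a step of $I$ is carried out if no earlier virtual trial is running or has succeeded. By (11) and (12), this has probability at least
$$1-\beta(5H+1)-\beta(\gamma+1)\ge1/2,$$
independently of the coin and the arm attached to that step.

Let $a$ be regular, with $S(a)>LU$. Split its best suffix into consecutive intervals $J$ and $J'$, with $X(a,J)\ge S(a)/2$ and $X(a,J')\ge S(a)/2-1$. By Lemma B.1(a), at least $S(a)/2-6H\ge S(a)/4$ starting times lead to a success within $J$. After such a success, FOLLOW runs on an interval that has $J'$ as a suffix. By (10), its expected final lead is at least $S(a)/4$. Summing over starting times and integrating over $a$,
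$$\mathbb E[W\mid\mathcal F]\ge\frac\beta{32}\,\mathbb E_{a\sim P}\big[S(a)^2\mathbf 1\{S(a)>LU,\ a\text{ regular}\}\big]\ge\frac L{128C_0}(\Phi-1)=\frac w\rho(\Phi-1).$$

If instead $\gamma>C_0U$, then $\Phi\le2\gamma$ by (4). Lemma 5.2 now gives $\mathbb E\Phi\le\rho\,\mathbb E[W]/w+o(U)$. The law of $a^*$ has density at most $1/\rho$ with respect to $P$, and the lemma follows. ∎

### B.6 Proof of Lemma 5.6

Condition on $\mathcal F$, and let $N$ be the number of reigns. A *candidate* $\omega$ is an arm together with its own independent sequence of FOLLOW signals. The payoff that $\omega$ would earn in reign $i$ is a fixed function $y_i(\omega)\in[0,1]$. Pad this sequence with zero functions until its length is a multiple of $D$, which adds at most $D$ terms. Let $\omega^*$ be a candidate whose arm is $a^*$.

Consider one batch. Let $\bar y(\omega)$ be the average payoff of $\omega$ over the batch, and let $\bar y_p(\omega)$ be its average over part $p$. Let $\omega_1,\dots,\omega_{k_0}$ be the candidates tried, and put
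$$\eta=\max_{p\le k_0}|\bar y_p(\omega_p)-\bar y(\omega_p)|.$$
The selector's average payoff over the batch is at least
$$\max_p\bar y(\omega_p)-2\eta-k_0/m.$$
We have $k_0/m\le\varepsilon/3$, and we now bound the other two terms.

A fresh candidate strictly beats $k_0$ other fresh candidates with probability at most $1/(k_0+1)$. So $\omega^*$ does so with probability at most $1/(\rho k_0)\le\varepsilon/3$. Hence
$$\mathbb E\max_p\bar y(\omega_p)\ge\mathbb E\bar y(\omega^*)-\varepsilon/3.$$

Next, for a fresh candidate $\omega$,
$$\mathbb E\eta^2\le m\,\mathbb E\Big[\frac1m\sum_{p\le m}\big(\bar y_p(\omega)-\bar y(\omega)\big)^2\Big].$$
Fix $\omega$ and choose a reign uniformly from the padded sequence. Consider the average payoffs over the nested groups of $m^{\ell_0},m^{\ell_0-1},\dots,1$ reigns that contain it. They form a martingale in $[0,1]$, so their mean squared increments sum to at most 1. The quantity in brackets, averaged over the batches of size $m^\ell$, is one of these $\ell_0$ mean squared increments. Averaging over the batches and over $\ell$ therefore gives $\mathbb E\eta^2\le m/\ell_0$, and so $2\,\mathbb E\eta\le\varepsilon/3$.

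The selector's expected total payoff is thus at least $\mathbb E\sum_iy_i(\omega^*)-\varepsilon(N+D)$. Multiply by $LU$, and note that $\varepsilon L=1/w$. Taking expectations over $\mathcal F$, and applying (10) to $\omega^*$ in each reign, proves the lemma. ∎

## Appendix C: Stationary Instances

The following baseline uses standard ideas; compare Liau et al. (2018) and Ji et al. (2027).

**Proposition C.1.** *On stationary instances, arm memory size 2 suffices for $\mathcal R_T(\rho)=O(\sqrt{T/\rho}\,\ln T)$. For $\rho<1/3$, every algorithm has $\mathcal R_T(\rho)\ge\sqrt T/16$ on some stationary instance.*

*Proof.* Let $k=\lceil2\rho^{-1}\ln T\rceil$. Phase $j=0,1,\dots$ consists of $k$ duels, each lasting $4^j$ pairs of rounds. In a duel, the stored arm and a fresh arm are pulled alternately. If after $i$ pairs their totals differ by more than $\sqrt{12\,i\ln T}$, the arm that is ahead is kept and pulled for the rest of the duel. If this never happens, the stored arm is kept.

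With probability $1-O(1/T)$, all these differences are within $\sqrt{12\,i\ln T}$ of their means, and every completed phase contains an arm with mean at least $\mu_\rho$. On this event the mean of the stored arm never decreases. Moreover, a duel with gap $\Delta$ is undecided after $i$ pairs only if $i\Delta\le2\sqrt{12\,i\ln T}$.

So after phase $j$ the stored arm has mean at least $\mu_\rho-O(2^{-j}\sqrt{\ln T})$, and each duel of phase $j$ has regret $O(2^j\sqrt{\ln T})$. If a phase $j\ge1$ is reached, then $k4^j\le2T$. Otherwise $T\le2k$. In both cases the total regret is $O(\sqrt{kT\ln T})$.

For the lower bound, take $\mathcal I(1,\Delta)$ with $\Delta=1/(8\sqrt T)$. The calculation in (8), applied to every arm, gives $\mathbb E\sigma_{a_t}\le3\Delta\,\mathbb E|\Sigma_t|$. The centred sums of the individual arms are martingales whose second moments add up to at most $T$. Hence $\mathbb E|\Sigma_t|\le2\Delta T+\sqrt T$, and $\mathbb E\sigma_{a_t}\le1/2$. Equation (2) completes the proof. ∎
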